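# Attitude Estimation by Gain Tuning Alone: Necessary and Sufficient Conditions and the Price of Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer that stores past measurements can recover attitude from one vector once the reference $g$ has taken two non-collinear values. We ask how close the classical complementary filter can come to this when only its gain is tuned. Measurements are exact, and gains are non-negative, scalar and possibly unbounded. We first give a necessary and sufficient condition for almost global convergence with any given gains. For a single locally absolutely continuous reference, we then prove three results. If $g$ is known in advance, a convergent gain exists if and only if the direction of $g$ has infinite 2-variation. Every deterministic causal tuning law driven by $g$ fails on some smooth reference whose direction has no limit. One randomized causal law, obtained non-constructively, succeeds almost surely on each fixed reference of infinite $\psi$-variation, where $\psi(r)\sim r^2/\ln\ln(1/r)$. This function is optimal among gauges $\varphi$ with $\varphi(r)/r^2$ non-decreasing.

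## I. Introduction

The complementary filter [5] estimates the attitude of a rigid body by integrating the gyroscope reading and correcting it with measured directions. Its only state is the estimate. With one direction $g$, the correction cannot detect a rotation about $g$, so convergence depends on how $g$ moves. Trumpf et al. [8] prove almost global convergence under persistent excitation (PE), and PE remains the hypothesis for the single-direction case in recent work [6].

Yi, Wang and Manchester [11] showed that the estimation problem needs far less. The attitude is distinguishable if and only if $g(t_1)\times g(t_2)\ne0$ for two moments, and an observer that accumulates past data then converges. In their simulations the complementary filter fails on such a reference. It is natural to ask how much of the gap between their condition and PE can be closed by choosing the gain well.

Simply increasing the gain does not work, because the error axis then follows $g$ closely and stays invisible. The gain has to be applied at the right moments. It therefore matters whether the reference is known in advance, as from an ephemeris, or arrives on-line, as from a GPS receiver. Our contributions, for exact measurements, are as follows.

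- **C1** We give a necessary and sufficient condition for convergence of the filter with finitely many measurable references and arbitrary locally integrable, non-negative scalar gains. It is a weighted square integral of the two-moment quantity of [11].
- **C2** For one locally absolutely continuous reference, we determine which variation conditions (Definition 3) allow the gain to be tuned. With preview, the threshold is the gauge $r^2$. For deterministic causal laws driven by the reference, no gauge suffices. For randomized causal laws, the threshold is $r^2/\ln\ln(1/r)$.

To our knowledge, no exact condition of either kind was available. For the related linear gradient estimator, Barabanov and Ortega [1] give necessary conditions and a sufficient condition, which do not coincide.

Our main tool is an equivalence between the filter and Poisson sampling of the reference. The gauge $r^2/\ln\ln(1/r)$ is the one Taylor [7] found for Brownian paths, and our negative result uses its random-walk counterpart [4]. The closest precedents for our positive result are Vovk's probability-free treatment of such path properties [9], and pathwise bounds on $p$-variation, $p>2$, by families of stopping-time square sums [12]. Those arguments combine many strategies at once. A filter has to follow a single schedule, and Proposition 3 shows that this restriction matters.

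*Notation.* We write $a_\times b=a\times b$, and $(x)_+=\max\{x,0\}$. For unit vectors,
$$d(a,b):=|a\times b|=\|aa^\top-bb^\top\|/\sqrt2,$$
where $\|\cdot\|$ is the Frobenius norm. Hence $d$ obeys the triangle inequality, and $d(a,b)\le\min\{1,|a-b|\}$.

Section II states the problem. Sections III and IV establish C1 and C2. Sections V and VI contain discussions and examples, and Section VII concludes.

## II. Problem Formulation

The attitude $R\in SO(3)$ satisfies $\dot R=R\omega_\times$, with $\omega$ measured and locally integrable. Finitely many measurable pairs of unit vectors $(g_i,y_i)$ are available, with $y_i=R^\top g_i$. This covers complementary measurements ($g_i$ known, $y_i$ measured) and compatible ones ($y_i$ known, $g_i$ measured). The filter is
$$\dot{\hat R}=\hat R\Big(\omega+\sum_i k_i\,y_i\times\hat R^\top g_i\Big)_\times. \tag{1}$$
A *gain* is a locally integrable function $k_i\ge0$. We put $k=\sum_ik_i$ and $K(t)=\int_0^tk$.

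**Definition 1** (*Convergence*). The filter converges if $\hat R(t)R(t)^\top\to I_3$ for almost every $\hat R(0)$.

The next two definitions concern a single locally absolutely continuous reference $g:[0,\infty)\to\mathbb S^2$.

**Definition 2** (*Causal tuning*). A deterministic causal law assigns a gain to each $g$, so that $K(t)$ depends only on $g|_{[0,t]}$. In a randomized causal law, $K(t)$ is a jointly measurable function of $g|_{[0,t]}$ and a random seed. The reference is fixed independently of the seed.

**Definition 3** (*Variation*). A gauge is a function $\varphi$ on $[0,1]$ such that $\varphi(0)=0$ and $\varphi(r)/r^2$ is positive and non-decreasing on $(0,1]$. The $\varphi$-variation of $g$ is
$$V_\varphi(g):=\sup_{N,\ t_0<\dots<t_N}\ \sum_{n<N}\varphi\big(d(g(t_n),g(t_{n+1}))\big),$$
and likewise for sequences. We write $V_2$ when $\varphi(r)=r^2$.

All powers $r^p$ with $p\ge2$ are gauges, and so is
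$$\psi(r):=\frac{r^2}{\ln\ln(e^e/r)}.$$
This function is increasing, with $\psi(r)\le r^2$ and $\psi(r)\le C\psi(r/3)$ for an absolute constant $C$.

## III. Necessary and Sufficient Conditions for Convergence

Define
$$\mathcal E_T:=\sum_{i,j}\iint_{0<s<t<T}k_i(s)k_j(t)\,e^{K(s)-K(t)}\,|g_i(s)\times g_j(t)|^2\,ds\,dt,\qquad \mathcal E:=\mathcal E_\infty .$$

**Proposition 1.** The filter (1) converges if and only if $\mathcal E=\infty$. Moreover, if the rotation angle $\vartheta$ of $\hat RR^\top$ satisfies $\vartheta(0)<\pi$, then
$$\tan\frac{\vartheta(T)}2\le e^{-\mathcal E_T/12}\tan\frac{\vartheta(0)}2. \tag{2}$$

*Proof.* We first pass to Rodrigues coordinates, as Berkane and Tayebi [2] do for constant references. With $G=\sum_ik_ig_ig_i^\top$, the error $\tilde R=\hat RR^\top$ obeys $\dot{\tilde R}=G-\tilde RG\tilde R$. Substituting $\tilde R=(I_3+z_\times)(I_3-z_\times)^{-1}$ gives $\dot z_\times=-(Gz_\times+z_\times G)$, that is,
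$$\dot z=-\sum_ik_i(I_3-g_ig_i^\top)z,\qquad |z|=\tan(\vartheta/2). \tag{3}$$
These coordinates omit only a null set. The initial values for which $z\to0$ form a subspace. Thus the filter converges if and only if every solution of (3) tends to zero.

*Sufficiency.* For a non-zero solution, put $u=z/|z|$, $\alpha_i=d(u,g_i)$ and $f=\sum_ik_i\alpha_i^2$. Then
$$\tfrac d{dt}\ln|z|=-f,\qquad |\dot u|\le\sum_ik_i\alpha_i\le\sqrt{kf}.$$
The triangle and Cauchy–Schwarz inequalities give
$$d(g_i(s),g_j(t))^2\le3\Big[\alpha_i(s)^2+\alpha_j(t)^2+(K(t)-K(s))\int_s^tf\Big].$$
Insert this in $\mathcal E_T$. Each of the first two terms in the bracket contributes at most $\int_0^Tf$. The third contributes at most $2\int_0^Tf$, because $\int_0^\infty\!\int_0^\infty(a+b)e^{-a-b}\,da\,db=2$. Hence $\mathcal E_T\le12\int_0^Tf$, which is (2).

*Necessity.* Suppose $\mathcal E<\infty$. Since $|z(t)|\ge e^{-K(t)}|z(0)|$, we may assume $K(\infty)=\infty$. For a unit vector $v$, let
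$$\dot M=\sum_ik_i(g_ig_i^\top-M),\qquad M(0)=vv^\top .$$
The matrix $M$ is positive semidefinite with trace one. Put $m_i=1-g_i^\top Mg_i$ and $\mu=\sum_ik_im_i$. Variation of constants gives
$$\int_0^\infty\mu=\mathcal E+\int_0^\infty e^{-K}\sum_ik_i\,d(v,g_i)^2\le\mathcal E+1. \tag{4}$$

Consider $F=z^\top Mz-\frac12|z|^2$, which satisfies $F\le\frac12|z|^2$. Write $z=a_ig_i+w_i$ with $w_i\perp g_i$. The trace of $M$ on $g_i^\perp$ is $m_i$. Therefore $w_i^\top Mw_i\le m_i|w_i|^2$ and $|g_i^\top Mw_i|\le\sqrt{m_i}\,|w_i|$. It follows that
$$\begin{aligned}\dot F&=\sum_ik_i\big[a_i^2m_i-4a_ig_i^\top Mw_i-3w_i^\top Mw_i+|w_i|^2\big]\\&\ge\sum_ik_i\big[(|w_i|-2|a_i|\sqrt{m_i})^2-3m_i|z|^2\big]\ \ge\ -3\mu|z|^2.\end{aligned} \tag{5}$$

By (4) and $K(\infty)=\infty$, there are $T$ and $i$ with $m_i(T)\le\frac18$ and $\int_T^\infty\mu\le\frac1{12}$. Take the solution with $z(T)=g_i(T)$. For $t\ge T$ we have $|z|\le1$, so $F(t)\ge\frac38-\frac14$. Thus $|z(t)|\ge\frac12$ for all $t\ge T$, and the filter does not converge. ∎

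**Corollary 1.** With one vector and any constant gain $k>0$, the filter converges if and only if
$$\int_0^\infty\!\!\int_0^1|g(t)\times g(t+s)|^2\,ds\,dt=\infty .$$

The proof is in Appendix A.

## IV. Gain Tuning for a Single Vector Measurement

In this section there is one locally absolutely continuous reference. The following lemma relates gains to sampling times in both directions.

**Lemma 1.**

(a) If $\tau_1<\tau_2<\dots$ are the points of a Poisson process of intensity $k$, then
$$\mathcal E=\mathbb E\sum_id\big(g(\tau_i),g(\tau_{i+1})\big)^2. \tag{6}$$

(b) Let the gain have integral one on each of the successive disjoint intervals $J_1,J_2,\dots$ and vanish elsewhere. Suppose $d(g(t),x_n)\le\delta_n$ on $J_n$, where $\sum\delta_n^2<\infty$ and $\sum d(x_n,x_{n+1})^2=\infty$. Then the filter converges.

*Proof.* (a) Pairs of consecutive points have intensity $k(s)k(t)e^{K(s)-K(t)}$ on $\{s<t\}$.

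(b) For $s\in J_n$ and $t\in J_{n+1}$ we have $K(t)-K(s)\le2$ and
$$d(g(s),g(t))^2\ge\tfrac13d(x_n,x_{n+1})^2-\delta_n^2-\delta_{n+1}^2 .$$
Integrating over these rectangles and summing gives $\mathcal E=\infty$. ∎

### A. Tuning Using Preview

**Proposition 2.** There is a gain for which the filter converges if and only if $V_2(g)=\infty$.

*Proof.* By (6), $\mathcal E\le V_2(g)$ for every gain. Conversely, let $V_2(g)=\infty$. The variation is finite on bounded intervals, so it is infinite on every $[T,\infty)$. Hence there are $t_n\uparrow\infty$ with $\sum d(g(t_n),g(t_{n+1}))^2=\infty$. Apply Lemma 1(b) with $x_n=g(t_n)$, $\delta_n=1/n$, and sufficiently short intervals starting at $t_n$. ∎

### B. Deterministic Causal Tuning

Our counterexamples have the form $g=(\cos\theta,\sin\theta,0)^\top$. Fix a smooth non-decreasing function $\chi$ on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$. A *trip* from $\theta_a$ to $\theta_b$ is the motion $\theta_a+(\theta_b-\theta_a)\chi$ over one unit of time. A succession of trips of bounded size gives a smooth reference, each of whose derivatives is bounded.

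**Proposition 3.** For every deterministic causal law there is a smooth reference with bounded derivatives such that $gg^\top$ has no limit and the filter does not converge. This reference has $V_\varphi(g)=\infty$ for every gauge.

*Proof.* Let $\theta_0=0$ and $\theta_n=\theta_{n-1}+1/n$. In stage $n\ge1$, the angle starts at $\theta_{n-1}$ and makes trips back and forth between $\theta_{n-1}$ and $\theta_n$. The stage ends at the first arrival at $\theta_n$ by which $K$ has grown by at least one during the stage. By causality, this defines a reference.

If some stage never ends, then $K(\infty)<\infty$ and the filter does not converge, while $g$ oscillates forever between two non-collinear directions.

Otherwise $\theta\to\infty$, and we bound (6). Consider the pairs of consecutive Poisson points whose first point is in stage $n$. Call the last two trips of the stage, or its only trip, its *final part*.

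- Before the final part, the stage has gain integral less than one. So the pairs within the stage that begin there contribute at most $1/n^2$ in expectation.
- The pairs within the final part contribute at most $(2/n)^2$.
- A pair ending in stage $n+l$, $l\ge1$, spans an angle of at most $(l+1)/n$. There is at most one such pair. It requires $l-1$ stages without points, which has probability at most $e^{1-l}$.

Therefore
$$\mathcal E\le\sum_{n\ge1}n^{-2}\Big(5+\sum_{l\ge1}(l+1)^2e^{1-l}\Big)<\infty,$$
and the filter does not converge. In both cases $gg^\top$ has no limit. So $g$ makes infinitely many successive moves of at least a fixed size, and $V_\varphi(g)=\infty$. ∎

### C. Randomized Causal Tuning

Randomization removes this obstruction, and leaves only an iterated logarithm between causal tuning and preview.

**Proposition 4.**

(i) There is one randomized causal law such that, for each $g$ with $V_\psi(g)=\infty$, the filter converges with probability one.

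(ii) Let $\varphi$ be a gauge with $\sup\varphi/\psi=\infty$. For every randomized causal law there is a smooth reference with bounded derivatives and $V_\varphi(g)=\infty$ for which the filter converges with probability zero.

Consequently, a single randomized causal law can serve all references of infinite $\varphi$-variation if and only if $\varphi/\psi$ is bounded.

Part (i) rests on a selection lemma. Fix an enumerated dense set $\mathcal D\subset\mathbb S^2$, and put $\eta_n=1/(n+2)$ for $n\ge0$. A *word* is a finite sequence $w=(x_0,\dots,x_N)$ in $\mathcal D$ with $d(x_n,x_{n+1})\le\eta_n$. A *rule* is a map $\mathsf r$ from words to $\{0,1\}$. On $w$, it selects $0$, $N$, and each $n$ with $\mathsf r(x_0,\dots,x_n)=1$. Its *score* $S(\mathsf r,w)$ is the sum of $d(x_m,x_n)^2$ over consecutive selected indices $m<n$.

**Lemma 2.** There are a constant $L>0$ and a random rule $\mathsf r$ such that $\mathbb P(S(\mathsf r,w)\ge1)\ge\frac14$ for every word with $V_\psi(w)\ge L$.

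The proof is in Appendix B.

*Proof of Proposition 4(i).* Put $\varepsilon_n=\eta_n/3$. Let $t_n$ be the first time at which $\int_0^t|\dot g|=\sum_{m<n}\varepsilon_m$, and call $[t_n,t_{n+1})$ cell $n$. Let $x_n$ be the first element of $\mathcal D$ with $d(x_n,g(t_n))<\varepsilon_n$. Then $d(x_n,x_{n+1})\le\eta_n$, and $d(g(t),x_n)\le\eta_n$ on cell $n$.

Set $n_0=0$, and let $n_{l+1}$ be the first $n$ with $V_\psi(x_{n_l},\dots,x_n)\ge L$. Each block $(x_{n_l},\dots,x_{n_{l+1}})$ is a word, because $\eta_n$ decreases. Run independent copies of the rule of Lemma 2 on the successive blocks, and use
$$k(t)=\begin{cases}|\dot g(t)|/\varepsilon_n,&t\text{ in cell }n,\ n\text{ selected},\\0,&\text{otherwise.}\end{cases}$$
Whether $n$ is selected is known at time $t_n$, so the law is causal. The gain is locally integrable because $\sum\varepsilon_n=\infty$.

Now suppose $V_\psi(g)=\infty$. Then $g$ has infinite length, so all $t_n$ are finite. In any partition, the increments inside cell $n$ contribute at most $\varepsilon_n^2$ to the $\psi$-sum. An increment from cell $m$ to cell $n>m$ contributes at most
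$$C\big[\psi(d(x_m,x_n))+\eta_m^2+\eta_n^2\big],$$
and each cell occurs as an end of at most two such increments. As $\sum\eta_n^2<\infty$, the sequence $(x_n)$ has infinite $\psi$-variation. So does each of its tails, and therefore every block ends.

The blocks depend only on $g$. Their scores are thus independent, and each is at least one with probability at least $\frac14$. The total score is almost surely infinite, and Lemma 1(b) applies to the selected cells. ∎

*Proof of Proposition 4(ii).* We use the following case of [4, Thm. 2]. For a simple symmetric random walk $(W_n)$,
$$\frac1{2N\ln\ln N}\ \max_{0\le n_0<\dots<n_l\le N}\ \sum_i(W_{n_{i+1}}-W_{n_i})^2\to1\quad\text{in probability}. \tag{7}$$

For $j\ge1$, put $c_j=2^{-j}/100$. The ratio $\varphi/\psi$ is bounded on every $[r,1]$ with $r>0$, so we can choose $0<r_j\le c_j$ with $\varphi(r_j)\ge4^j\psi(r_j)$. Starting from $\theta=0$, stage $j$ consists of $N_j=\lfloor c_j/r_j^2\rfloor$ trips of size $2r_j$ with independent fair signs. Let $a_n$ be the size of the trip on $[n-1,n]$. Then $\sum a_n^2\le0.04$.

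First we show that the variation is infinite with positive probability. By Kolmogorov's inequality, the event $B=\{\sup|\theta|\le\pi/4\}$ has probability at least $\frac12$. On $B$, an angle increment $2r_jm$, with $m$ a non-zero integer, has $d\ge r_j|m|$ and hence $\varphi(d)\ge\varphi(r_j)m^2$. Also $N_j\ge c_j/(2r_j^2)\ge1/(2r_j)$. By (7), for large $j$,
$$V_\varphi(g)\ge\varphi(r_j)N_j\ln\ln N_j\ge4^{j-1}c_j$$
on $B$, outside an event whose probability tends to zero. Hence $V_\varphi(g)=\infty$ almost surely on $B$.

Next we bound $\mathcal E$ for the given law. Realize the points in (6) as $\tau_i=\inf\{t:K(t)\ge\Gamma_i\}$, where $(\Gamma_i)$ is an independent Poisson process of unit rate. Let $\mathcal G_n$ be generated by the seed, all the $\Gamma_i$, and the first $n$ signs. By causality, $\nu_i=\lceil\tau_i\rceil$ is a stopping time. Since $\theta(n)$ is an $L^2$-bounded martingale,
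$$\mathbb E\sum_i\big(\theta(\nu_{i+1})-\theta(\nu_i)\big)^2\le\sum_na_n^2 .$$
Trips are monotone, so the pairs with $\nu_i=\nu_{i+1}=n$ contribute at most $a_n^2$ to (6). Any other pair contributes at most
$$3\big[(\theta(\nu_{i+1})-\theta(\nu_i))^2+a_{\nu_i}^2+a_{\nu_{i+1}}^2\big],$$
and each $a_n^2$ occurs at most twice in these bounds. Thus
$$\mathbb E\,\mathcal E\le10\sum_na_n^2<\infty. \tag{8}$$
By Fubini's theorem, some sequence of signs gives both $V_\varphi(g)=\infty$ and $\mathcal E<\infty$ for almost every seed. Proposition 1 completes the proof. ∎

**Remark 1.** Propositions 3 and 4(ii) concern laws that must serve a whole class of references. A law tailored to one reference can always replay the gain of Proposition 2.

## V. Discussions

**Remark 2** (*Feedback gains*). Letting the gain depend on the measurements and the estimate does not improve the threshold in Proposition 4. Assume the closed loop is well posed and measurable in its data. Fix the motion, and include in the seed a random $z(0)$ having a density supported in a narrow cone about $e_1$. With $v=z(0)/|z(0)|$, (4) and (5) give
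$$|z(t)|^2\ge|z(0)|^2\Big(1-6\mathcal E-6\sup_sd(v,g(s))^2\Big).$$
Multiply all $c_j$ by a small constant. By (8) and the inequalities of Markov and Kolmogorov, with positive probability $B$ holds and the bracket exceeds $\frac12$. So for some reference with $V_\varphi(g)=\infty$, the error fails to vanish on a set of seeds and initial conditions of positive measure.

**Remark 3** (*Gradient estimators*). Consider $\dot x=-\zeta\zeta^\top x$ in $\mathbb R^2$, with $\zeta$ locally square integrable. This is the planar part of (3), with $k=|\zeta|^2$ and $g\perp\zeta$ in the plane. If all its solutions vanish asymptotically, then $K(\infty)=\infty$, so the third component of (3) vanishes too. By Proposition 1, the origin is therefore globally asymptotically stable if and only if
$$\iint_{0<s<t}\det[\zeta(s)\ \ \zeta(t)]^2\,e^{-\int_s^t|\zeta|^2}\,ds\,dt=\infty .$$
This gives an exact condition for the problem of [1] in the case of two parameters.

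**Remark 4** (*Limitations*). The gains in Propositions 2 and 4(i) need not be bounded. The randomized law may use the whole past of $g$, and its distribution comes from a compactness argument. These results determine what tuning can achieve, but do not give a practical tuner or robustness to noise.

## VI. Examples

The examples are analytic. In the last two, $g=(\cos\theta,\sin\theta,0)^\top$.

**Example 1.** In [11, Example 1], the reference switches once from $e_1$ to $e_3$. Formula (6) needs only measurability, and gives $\mathcal E\le1$. The failure of the complementary filter observed there thus occurs for every gain schedule.

**Example 2.** Let $\theta=(1+t)^\beta$ with $0<\beta\le1$. For $s\in[0,1]$, the increment $\theta(t+s)-\theta(t)$ lies between $s\dot\theta(t+1)$ and $s\dot\theta(t)\le1$. By Corollary 1, a constant gain works if and only if $\beta\ge\frac12$, although the excitation is persistent only for $\beta=1$. The gain $k=\dot\theta$ gives $\mathcal E=\infty$ for every $\beta$.

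**Example 3.** Let $\theta=s^{-\alpha}\sin s$, with $s=1+\ln(1+t)$ and $\alpha>0$. Since $\dot\theta\in L^2$, every constant gain fails. The $n$-th oscillation about zero has amplitude and length of order $n^{-\alpha}$. For $\alpha>\frac12$, this gives $V_2(g)<\infty$, so every gain fails although the attitude is distinguishable. For $\alpha\le\frac12$, we have $\sum\psi(n^{-\alpha})=\infty$. The law of Proposition 4 then succeeds, even though $g$ tends to a constant.

## VII. Concluding Remarks

With exact measurements and one locally absolutely continuous reference, an observer that stores data needs only $V_2(g)>0$ [11]. The complementary filter with its best gain needs exactly $V_2(g)=\infty$. A causal law driven by the reference must randomize to work under any variation condition, and Taylor's gauge is then the sharp threshold. Finding an explicit law that attains this threshold remains open.

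## Appendix

### A. Proof of Corollary 1

Let $D(s)^2=\int_0^\infty d(g(t),g(t+s))^2dt$, so that $\mathcal E=k^2\int_0^\infty e^{-ks}D(s)^2ds$. The triangle and Minkowski inequalities give $D(s)\le nD(s/n)$. Hence $\int_0^nD^2\le n^3\int_0^1D^2$ for every integer $n\ge1$. So $\mathcal E$ is finite exactly when $\int_0^1D^2$ is. ∎

### B. Proof of Lemma 2

Following Yao's minimax principle [10], we first treat random words and deterministic rules.

*Claim. There is an absolute constant $L$ with the following property. If a random word $X$ takes finitely many values and $\mathbb P(S(\mathsf r,X)\ge1)<\frac14$ for every rule, then $\mathbb P(V_\psi(X)<L)>0$.*

Repeating the last letter of a word changes neither its scores nor its variation. We may therefore take $X=(X_0,\dots,X_N)$ with $N$ fixed. Let $(\mathcal F_n)$ be its natural filtration. Rules are then the adapted selections. The *score from $n$* is the score on the indices $n,\dots,N$, with $n$ selected.

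*Step 1: Localization.* Let $p_n$ be the largest conditional probability, given $\mathcal F_n$, that the score from $n$ is at least one. Let $\rho$ be the first $n$ with $p_n>\frac12$, or $N$ if there is none. Selecting $\rho$ and then playing optimally scores at least one with probability at least $\frac12\mathbb P(\rho<N)$. Hence
$$\mathbb P(\rho<N)<\tfrac12. \tag{9}$$

Put $Y_n=X_{\min\{n,\rho\}}$. We show that every adapted selection has expected score at most $4$ on $Y$. Divide it into rounds, each of which is completed when its own score first reaches one. A round scores at most $2$, and starts at a stopping time $\nu$. If $\nu\ge\rho$, it is never completed. If $\nu<\rho$, making the same selections before $\rho$ and then selecting $\rho$ gives at least the same score on $X$. So the conditional probability of completion is at most $p_\nu\le\frac12$. The expected number of rounds is therefore at most $2$.

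*Step 2: A predictable clock.* Let $U_n$ be the largest conditional expected score of $Y$ from $n$, so that $\mathbb EU_0\le4$ and $U_N=0$. For stopping times $\sigma\le\tau\le N$, selecting $\tau$ next and then playing optimally gives
$$U_\sigma\ge\mathbb E\big[d(Y_\sigma,Y_\tau)^2+U_\tau\mid\mathcal F_\sigma\big].$$
Define $A_0=0$ and
$$A_{n+1}-A_n=U_n-\mathbb E[U_{n+1}\mid\mathcal F_n]+\eta_n^2 .$$
Then $A$ is strictly increasing, $A_{n+1}$ is $\mathcal F_n$-measurable, and $\mathbb EA_N\le5$. Optional stopping and the step bound for words give
$$\mathbb E[d(Y_\sigma,Y_\tau)^2\mid\mathcal F_\sigma]\le\mathbb E[A_\tau-A_\sigma\mid\mathcal F_\sigma],\qquad d(Y_n,Y_{n+1})^2\le A_{n+1}-A_n. \tag{10}$$

*Step 3: Gaussian tails.* For a deterministic interval $I=[s,s+h]$, let $O_I$ be the diameter of $\{Y_n:A_n\in I\}$, or zero if this set is empty. We prove that
$$\mathbb P(O_I^2>324\,qh)\le2^{-q},\qquad q=1,2,\dots \tag{11}$$
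This is an estimate of John–Nirenberg type; compare [3, Cor. 3.5] for continuous processes with a deterministic clock.

Put $\delta=8\sqrt{h/q}$. Let $\sigma_0$ be the first $n$ with $A_n\ge s$, and let $\sigma_{i+1}$ be the first $n>\sigma_i$ with $d(Y_{\sigma_i},Y_n)\ge\delta$. Times that do not exist are infinite. Call the exit $\sigma_{i+1}$ *fast* if it is finite and $A_{\sigma_{i+1}}-A_{\sigma_i}\le2h/q$.

On $\{\sigma_i<\infty\}$, the last $n$ with $A_n\le A_{\sigma_i}+2h/q$ is a stopping time, because $A$ is predictable. Apply (10) between $\sigma_i$ and the minimum of this time and $\sigma_{i+1}$. Given $\mathcal F_{\sigma_i}$, the exit is then fast with probability at most $2h/(q\delta^2)=1/32$.

If $\sigma_q<\infty$ and $A_{\sigma_q}\in I$, at least $q/2$ of the first $q$ exits are fast. By successive conditioning and a union bound, this event has probability at most $2^q32^{-q/2}\le2^{-q}$. Outside it, each $n$ with $A_n\in I$ satisfies $\sigma_i\le n<\sigma_{i+1}$ for some $i<q$. By (10) and Cauchy–Schwarz,
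$$d(Y_{\sigma_0},Y_n)\le q\delta+\sum_{l=1}^i\sqrt{A_{\sigma_l}-A_{\sigma_l-1}}\le9\sqrt{qh}.$$
Thus $O_I\le18\sqrt{qh}$, which proves (11).

*Step 4: Summation over scales.* We separate typical from exceptional increments, as in [7] and [4]. For $j\ge0$ and $0\le i<2^j$, put
$$h_j=20\cdot2^{-j},\quad I_{j,i}=[ih_j,(i+2)h_j],\quad q_j=\lceil2\log_2(j+2)\rceil,\quad b_j=648\,q_jh_j .$$
By (11),
$$\mathbb E(O_{I_{j,i}}^2-b_j)_+\le648\,h_j\sum_{q\ge q_j}2^{-q}\le\frac{1296\,h_j}{(j+2)^2}.$$
So $Z:=\sum_{j,i}(O_{I_{j,i}}^2-b_j)_+$ has $\mathbb EZ\le C_1:=25920$. As $j\to\infty$, both $q_j$ and $\ln\ln(e^e/\sqrt{2b_j})$ are of order $\ln j$. Hence there is an absolute constant $C_2$ with
$$\psi\big(\min\{1,\sqrt{2b_j}\}\big)\le C_2h_j\quad\text{for all }j.$$

Suppose $A_N\le20$, and take any increasing sequence of indices. For consecutive members $m<n$, choose $j$ with $h_j/2<A_n-A_m\le h_j$, and put $i=\lfloor A_m/h_j\rfloor$. Then $[A_m,A_n]\subset I_{j,i}$, and each $I_{j,i}$ is assigned to at most four pairs. Write $r=d(Y_m,Y_n)$.

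- If $r^2\le2b_j$, then $\psi(r)\le2C_2(A_n-A_m)$.
- Otherwise $\psi(r)\le r^2\le2(O_{I_{j,i}}^2-b_j)_+$.

Summing gives $V_\psi(Y)\le40C_2+8Z$.

By Markov's inequality, each of the events $\{A_N>20\}$ and $\{Z>4C_1\}$ has probability at most $\frac14$. By (9), with positive probability neither occurs and $X=Y$. The claim follows with $L=40C_2+32C_1+1$.

*Step 5: Minimax.* Let $\mathcal W$ be a finite set of words with $V_\psi\ge L$. Rules have only finitely many distinct behaviours on $\mathcal W$. By the claim, against every distribution on $\mathcal W$ some rule scores at least one with probability at least $\frac14$. Von Neumann's minimax theorem gives a distribution on rules that achieves this for every $w\in\mathcal W$.

There are countably many words, so the rules form a compact metrizable product space. Its probability measures are weakly compact. For each $w$, the event $\{S(\mathsf r,w)\ge1\}$ depends on finitely many coordinates, so the measures giving it mass at least $\frac14$ form a closed set. We have shown that these closed sets, for $V_\psi(w)\ge L$, have the finite intersection property. Any measure in their intersection is the required random rule. ∎

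## References

[1] N. E. Barabanov and R. Ortega. On global asymptotic stability of $\dot x=-\phi(t)\phi^\top(t)x$ with $\phi$ not persistently exciting. *Syst. Control Lett.*, 109:24–27, 2017.

[2] S. Berkane and A. Tayebi. On the design of attitude observers on the special orthogonal group SO(3). arXiv:1606.06208, 2016.

[3] K. Lê. Quantitative John–Nirenberg inequality for stochastic processes of bounded mean oscillation. arXiv:2210.15736, 2022.

[4] A. Lewko and M. Lewko. An exact asymptotic for the square variation of partial sum processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 51, 2015. arXiv:1106.0783.

[5] R. Mahony, T. Hamel, and J.-M. Pflimlin. Nonlinear complementary filters on the special orthogonal group. *IEEE Trans. Autom. Control*, 53(5):1203–1218, 2008.

[6] A. Melis, S. Berkane, R. Mahony, and T. Hamel. Complementary filtering on SO(3) for attitude estimation with scalar measurements. arXiv:2604.08099, 2026.

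[7] S. J. Taylor. Exact asymptotic estimates of Brownian path variation. *Duke Math. J.*, 39:219–241, 1972.

[8] J. Trumpf, R. Mahony, T. Hamel, and C. Lageman. Analysis of non-linear attitude observers for time-varying reference measurements. *IEEE Trans. Autom. Control*, 57(11):2789–2800, 2012.

[9] V. Vovk. Continuous-time trading and the emergence of probability. *Finance Stoch.*, 16:561–609, 2012.

[10] A. C.-C. Yao. Probabilistic computations: Toward a unified measure of complexity. In *Proc. 18th Symp. Found. Comput. Sci.*, pages 222–227, 1977.

[11] B. Yi, L. Wang, and I. R. Manchester. Attitude estimation from vector measurements: Necessary and sufficient conditions and convergent observer design. arXiv:2206.13058, 2022.

[12] P. Zorin-Kranich. Weighted Lépingle inequality. arXiv:1908.05937, 2019.
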